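\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\TT{\mathcal T}\def\EE{\mathcal E}\def\PP{\mathcal P}\def\X{\mathcal X}
\def\ZZ{\mathbb Z}\def\RR{\mathbb R}\def\CC{\mathbb C}
\def\f{\varphi}\def\e{\varepsilon}
\def\Im{\operatorname{Im}}\def\Re{\operatorname{Re}}

\title{On a Szeg\H{o} formula for recovery of signals\\ with homogeneous sets of missing values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The paper considers discrete time signals with Z-transform vanishing at a single point at a monotone rate. The missing times form an infinite set that is homogeneous in the sense of Carleson. The logarithm of the optimal recovery error is estimated from both sides by one functional of the rate and of the Martin function of this set, up to a constant factor and a constant rescaling of the rate. This gives a necessary and sufficient integral test of recoverability. For self-similar patterns, the logarithmic integral of Szeg\H{o} and Kolmogorov acquires a power weight; for these patterns and power rates, we also find the order of the logarithm of the optimal error under truncation and noise. The test is evaluated as well for a family of observation sets of density zero.

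{\bf Key words}: data recovery, spectrum degeneracy, Szeg\H{o}--Kolmogorov formula, Martin function, robustness.
\end{abstract}

\section{Introduction}
Dokuchaev \cite{D18} showed that finitely many missing values of a sequence, placed arbitrarily, can be recovered if its Z-transform vanishes fast enough at the point $-1$. The required rate is not explicit there, and necessary conditions of recoverability are posed as an open question in \cite[Section VII]{D16}. The underlying problem is to find, for a given set $\TT$ of missing times, exactly which rates are enough, and how large the optimal error is otherwise.

For a half-line, the answer is the Szeg\H{o}--Kolmogorov formula \cite{GS,K}. If the degeneracy is measured by the weight $\exp\f(\pi-|\omega|)$, then the optimal error $\EE$ of recovery of $x(0)$ from $\{x(s)\}_{s<0}$ satisfies
\begin{equation}\label{sz}
\log\frac1\EE=\frac1\pi\int_0^\pi\f(\theta)\,d\theta .
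\end{equation}
The present paper extends this formula, up to constants, to all homogeneous sets $\TT$ and all monotone $\f$ (Theorem \ref{T1}). For instance, if the data are lost in bursts forming a self-similar pattern, then
\begin{equation}\label{power}
1+\log\frac1\EE\asymp 1+\int_0^\pi\f(\theta)\,\theta^{\rho-1}d\theta
\end{equation}
uniformly in $\f$. The index $\rho$ is determined by the pattern and can be any positive number.

The closest earlier results are the following. Error formulas are known for one missing value \cite{K} and for finite modifications of a half-line \cite{PIK}. For sparse $\TT$, the problem goes back to Mandelbrojt \cite{Ma}; see \cite{AS} for recent results on lacunary sets. Olevskii and Ulanovskii \cite{OU}, who trace such questions to Kolmogorov, proved that divergence in (\ref{sz}) remains sufficient for a monotone zero if a set $\Gamma$ with $\sum_{t\in\Gamma}|t|^{-1/2}<\infty$ is deleted from the past. They also noted that some sets of density one can be deleted for some unspecified rate. Borichev, Kononova and Sodin \cite[Theorem 14]{BKS} found the order of $\log(1/\EE)$ for prediction from a finite past, for regular rates. For spectrum gaps of positive length, uniqueness is described by the Beurling--Malliavin theory \cite{BM,Po}. Martin functions were applied to gap problems and quasianalyticity by Benedicks \cite{B84} and Levin \cite{Le}.

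Compared with these works, the results below have the following advantages.
\begin{enumerate}
\item Within the class of homogeneous sets, the geometry of $\TT$ is arbitrary. The rate is only required to be monotone.
\item The test of recoverability is necessary and sufficient, so it decides all borderline rates.
\item The size of the error is found, uniformly in the rate and in the set. For this reason, the same formula covers truncation and noise.
\end{enumerate}
They also have limitations.
\begin{enumerate}
\item Finite and sparse sets $\TT$ are not homogeneous and are not covered.
\item The constants are not sharp. In contrast with \cite{D18}, the recovering kernel depends on the time at which a value is recovered.
\end{enumerate}

We use the known passage between entire functions and superharmonic majorants; see \cite{Ko,Kh}. The main difficulty comes from discreteness of time: the Riesz measure of a majorant may have density at most one on the real line, whereas that of the Martin function is unbounded at the ends of the bursts. The main new step (Lemma \ref{key}) shows that, for a homogeneous set, this restriction costs only a constant factor over all scales together.

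\section{Definitions and background}
For $x\in\ell_2$, let $X$ be its Z-transform, so that $x(t)=\frac1{2\pi}\int_{-\pi}^\pi X(e^{i\omega})e^{i\omega t}d\omega$. We write $y=\Im z$, $B(z,r)$ for an open disc, and $|A|$ for the length of $A\subset\RR$. The relation $a\asymp b$ means that $ca\le b\le Ca$ with positive constants $c,C$.

A {\em rate} is a non-increasing function $\f:(0,\infty)\to[0,\infty)$ vanishing on $[\pi,\infty)$. Put
\[
f(\omega)=e^{-2\f(\pi-|\omega|)},\qquad
\X_\f=\Big\{x\in\ell_2:\ \frac1{2\pi}\int_{-\pi}^\pi\frac{|X(e^{i\omega})|^2}{f(\omega)}d\omega\le1\Big\},
\]
and let $\|\cdot\|_f$ be the norm in $L_2(f\,d\omega/2\pi)$.

\subsection*{The recovery problem}
Let $\TT\subset\ZZ$ and $0\in\TT$. A {\em kernel} is a finitely supported sequence $h$ vanishing on $\TT$. Put $H(\omega)=\sum_s h(s)e^{is\omega}$ and
\[
\EE(\TT,\f)=\inf_h\sup_{x\in\X_\f}\Big|x(0)-\sum_{s\notin\TT}h(s)x(s)\Big|.
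\]
\begin{definition}
The class $\X_\f$ is recoverable on $\TT$ if $\EE(\TT-t,\f)=0$ for all $t\in\TT$.
\end{definition}
\begin{proposition}\label{dual}
$\EE(\TT,\f)=\inf_h\|1-H\|_f=\sup\{|x(0)|:\ x\in\X_\f,\ x=0\text{ outside }\TT\}$.
\end{proposition}
The second expression is the root mean square error of linear interpolation for a stationary process with spectral density $f$. The third shows that nonlinear methods are no better, since the observations do not distinguish such an $x$ from $-x$.

\subsection*{Homogeneous sets and Martin functions}
Let $E=\TT+[-\frac12,\frac12]$. Following Carleson \cite{Ca}, we call $E$, and also $\TT$, {\em homogeneous} with constant $\gamma>0$ if
\begin{equation}\label{hom}
|E\cap[\xi-l,\xi+l]|\ge\gamma l\qquad\text{for all }\xi\in E,\ l>0 .
\end{equation}
There is a continuous function $M\ge0$ on $\CC$, $M\not\equiv0$, that vanishes on $E$, is harmonic outside $E$, and satisfies $M(\bar z)=M(z)$. It is unique up to a constant factor. This holds for every unbounded closed subset of $\RR$ that is regular for the Dirichlet problem \cite{B80}. We call $M$ the {\em Martin function} and put
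\[ m(r)=M(ir). \]
The ratio $m(r)/r$ is non-increasing; see (\ref{pois}). For a half-line, $m(r)\asymp\sqrt r$ for $r\ge1$. By Lemmas \ref{basic} and \ref{comp} below, for $r\ge2$ the ratio $m(1)/m(r)$ is comparable, with absolute constants, to the probability that a planar Brownian motion started at $i$ reaches $|z|=r$ before $E$.

\section{The main results}
\subsection{The recovery error}
For $L\ge1$ and a non-increasing $\psi\ge0$, put
\[
N_L(r)=L\,\frac{m(r)}{m(L)},\qquad
I_L(\psi)=\int_L^\infty\frac{\psi(N_L(r)/r)}{N_L(r)}\,\frac{dr}r,\qquad
S(\psi)=\inf\{L\ge1:\ I_L(\psi)\le1\},
\]
with $\inf\emptyset=\infty$. Since $N_L(r)$ is non-decreasing in $L$, the integral $I_L(\psi)$ is non-increasing in $L$. For $a>0$, let $\f_a(\theta)=\f(a\theta)/a$. This function is non-increasing in $a$.

\begin{theorem}\label{T1}
Let $\TT$ be homogeneous with constant $\gamma$. There exists $C=C(\gamma)$ such that, for every rate $\f$,
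\begin{equation}\label{main}
S(\f_C)\ \le\ 1+\log\frac1{\EE(\TT,\f)}\ \le\ C\,S(\f_{1/C}).
\end{equation}
The left inequality requires (\ref{hom}) only for $\xi=0$.
\end{theorem}

\subsection{The criterion of recoverability}
\begin{theorem}\label{T2}
Let $\TT$ be homogeneous and let $\f$ be a rate. The class $\X_\f$ is recoverable on $\TT$ if and only if
\begin{equation}\label{test}
\int_1^\infty\f\Big(\frac{b\,m(r)}r\Big)\frac{dr}{r\,m(r)}=\infty\qquad\text{for every }b>0.
\end{equation}
Condition (\ref{test}) is sufficient for every $\TT$ with $\liminf_{r\to\infty}|E\cap[-r,r]|/r>0$.
\end{theorem}
\begin{theorem}\label{T3}
Let $\TT$ be homogeneous, and let $m(r)\asymp r^\alpha$ for $r\ge1$, where $0<\alpha<1$. Put $\rho=\alpha/(1-\alpha)$. Then (\ref{power}) holds for $\EE=\EE(\TT,\f)$ and all rates $\f$, with constants depending only on $\TT$. In particular, $\X_\f$ is recoverable on $\TT$ if and only if
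\[ \int_{-\pi}^{\pi}(\pi-|\omega|)^{\rho-1}\log f(\omega)\,d\omega=-\infty. \]
\end{theorem}
The function $m$ is calculated for two families of sets in Section \ref{secEx}.
\begin{remark}
The proof of the left inequality in (\ref{main}) uses the degeneracy on one side of $-1$ only. Hence Theorems \ref{T1} and \ref{T2} hold for different rates $\f_\pm$ on the two sides, with $\f=\max(\f_+,\f_-)$.
\end{remark}

\subsection{The recovering kernels}
The usual least squares kernels attain these bounds. Let $R_f(t)=\frac1{2\pi}\int_{-\pi}^\pi f(\omega)e^{it\omega}d\omega$. For $\sigma\ge0$ and an integer $n\geq1$, let $h_{n,\sigma}$ be the solution, supported on $[-n,n]\setminus\TT$, of
\[
\sum_{s'}R_f(s-s')h(s')+\sigma^2h(s)=R_f(s),\qquad s\in\ZZ\setminus\TT,\ |s|\le n .
\]
It minimizes $\|1-H\|_f^2+\sigma^2\|h\|_{\ell_2}^2$ among kernels with this support. Hence the errors of $h_{n,0}$ decrease to $\EE(\TT,\f)$ as $n\to\infty$.

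\section{Proofs}
{\em Proof of Proposition \ref{dual}.} The map $Y\mapsto X=\overline Yf$ takes the unit ball of $L_2(f\,d\omega/2\pi)$ onto $\X_\f$, and $x(s)$ is the inner product of $e^{is\omega}$ and $Y$. This gives the first equality. The second is the projection theorem. $\Box$

\medskip
Until the end of the proof of Theorem \ref{T1}, positive constants $c,C,\dots$ depend at most on $\gamma$. The Riesz measure of a subharmonic $w$ is $\mu_w=\Delta w/2\pi$, and $\lambda_E$ is length on $E$. Note that the Riesz measure of $\pi|y|$ is length on $\RR$. For $y\ge0$, put
\[ \Phi(y)=\inf_{\theta>0}\,(\f(\theta)+\theta y). \]
This function is concave and non-decreasing, and $0\le\Phi(y)\le\pi y$. Considering $\theta'\le\theta$ and $\theta'\ge\theta$ in the infimum separately, we get
\begin{equation}\label{leg}
\Phi(\f(\theta)/\theta)\ge\f(\theta).
\end{equation}

\subsection{Preliminary lemmas}
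Let $U$ be $\CC$ or a disc centred on $\RR$. Let $\PP(U)$ be the class of continuous subharmonic $w\ge0$ in $U$ that are harmonic in $U\setminus\RR$ and satisfy $w(\bar z)=w(z)$. For $w\in\PP(\CC)$, the Poisson representation gives
\begin{equation}\label{pois}
\frac{w(z)}{y}=\kappa_\infty+\frac1\pi\int_\RR\frac{w(s)\,ds}{|z-s|^2},\qquad y>0,
\end{equation}
with $\kappa_\infty\ge0$. In particular, $w(\xi+iy)/y$ is non-increasing in $y$. The lower bound for the Poisson kernel of a half-disc gives the following fact.
\begin{itemize}
\item[(H)] In the upper half of $B(\xi,2l)$, a set $A\subset[\xi-l,\xi+l]$ has harmonic measure at least $c|A|/l$ at all points with $|z-\xi|\le l$, $y\ge l/4$.
\end{itemize}
The next three lemmas are essentially known; cf.\ \cite{B80} for the second and \cite{Sj} for the third. The constants in them are absolute.

\begin{lemma}\label{basic} Let $w\in\PP(B(\xi,2l))$.
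\begin{itemize}
\item[(a)] $\sup_{B(\xi,l)}w+\mu_w([\xi-l,\xi+l])\le Cw(\xi+il)$.
\item[(b)] If $w=0$ on a subset of $[\xi-l,\xi+l]$ of length $\delta l$, then $\sup_{B(\xi,l)}w\le(1-c\delta)\sup_{B(\xi,2l)}w$.
\end{itemize}
\end{lemma}
{\em Proof.} (a) Assume that $\xi=0$ and $l=1$. Harnack chains give $w(z)\le C|y|^{-k}w(i)$ for $|z|\le7/4$, with an absolute $k$. Let $z_1$ maximize $(7/4-|z|)^kw(z)$ on this disc, and let $d=7/4-|z_1|$. On $B(z_1,d/2)$ we have $w\le2^kw(z_1)$, and the strip $|y|\le\e d$ covers a fraction at most $3\e$ of this disc. The mean value inequality gives
\[ w(z_1)\le3\e2^kw(z_1)+C(\e d)^{-k}w(i). \]
For small $\e$, we get $d^kw(z_1)\le Cw(i)$. Hence $w\le Cw(i)$ on $B(0,3/2)$, and Jensen's formula bounds the mass.

(b) Let $Q=\sup_{B(\xi,2l)}w<\infty$. By (H), $Q-w\ge c\delta Q$ for $|z-\xi|\le l$, $y\ge l/4$. Since $Q-w$ is non-negative and superharmonic in $B(\xi,2l)$, this extends to $B(\xi,l)$ with a smaller $c$. $\Box$

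\begin{lemma}\label{comp}
Let $B=B(\xi,l)$, $\xi\in\RR$, let $F\subset\RR$ be closed, and let $a\ge0$, $a'>0$. Let $u,v$ be continuous in $B$, with $u$ subharmonic and $v$ superharmonic in $B\setminus F$. Assume that $u\le a$ in $B$, $u\le0$ on $F\cap B$, $v\ge0$, and $\liminf v\ge a'$ at the points of $\partial B$ with $|y|\ge l/2$. Then
\[ u(\xi+iy)\le3(a/a')\,v(\xi+iy),\qquad |y|<l. \]
In particular, if $u,v\in\PP(B(\xi,2l))$ and $u=0$ on $B\cap\operatorname{supp}\mu_v$, then
\begin{equation}\label{bhp}
u(\xi+iy)\,v(\xi+il)\le C\,v(\xi+iy)\,u(\xi+il),\qquad0\le y\le l.
\end{equation}
\end{lemma}
{\em Proof.} Let $q(z)=\Re(z-\xi)^2/l^2$. Then $q\ge0$ on $\RR$, $q\ge-1$ on $\partial B$, and $q\ge1/2$ on $\partial B\cap\{|y|\le l/2\}$. By the maximum principle, $u\le2aq+3(a/a')v$ in $B$. On the vertical diameter, $q\le0$. Estimate (\ref{bhp}) follows from Lemma \ref{basic}(a) for $u$ and Harnack's inequality for $v$. $\Box$

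\begin{lemma}\label{area}
Let $P$ be the Poisson integral in $\{y>0\}$ of a bounded $g\ge0$ with compact support. For $\kappa>0$, the area of $\{P>\kappa y\}$ is at most $\kappa^{-1}\int g$.
\end{lemma}
{\em Proof.} The function $p=\min(P,\kappa y)$ is bounded, superharmonic, and vanishes on the boundary. Hence it is the Green potential of $\nu=-\Delta p$. Letting $Y\to\infty$ in $Yp(iY)\le YP(iY)$ and using Fatou's lemma, we get $\int y\,d\nu\le\int g$. Therefore
\[ \kappa^2\operatorname{area}\{P>\kappa y\}\le\iint|\nabla p|^2=\int p\,d\nu\le\kappa\int y\,d\nu\le\kappa\int g.\qquad\Box \]

\subsection{Proof of the left inequality in Theorem \ref{T1}}
Let $x\in\X_\f$ vanish outside $\TT$, with $x(0)\ne0$. Put $L=1+\log(1/|x(0)|)\ge1$. By Proposition \ref{dual}, it suffices to show that $I_L(\f_C)\le1$.

{\em Step 1: a superharmonic majorant.} The entire function $G(z)=\frac1{2\pi}\int_{-\pi}^\pi X(e^{i\omega})e^{i\omega z}d\omega$ interpolates $x$. By the Cauchy--Schwarz inequality, $|G(z)|\le e^{\pi|y|-\Phi(|y|)}$. Put
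\[
v_0(z)=\pi|y|-\int_{-1/2}^{1/2}\log|G(z+s)|\,ds,\qquad v(z)=v_0(z)+v_0(\bar z).
\]
The averaging spreads each zero of $G$ uniformly over a horizontal unit segment. Hence $v$ is continuous. It is superharmonic outside $E$, because $G$ vanishes on $\ZZ\setminus\TT$. Also, $v\ge\Phi(|y|)\ge0$.

For $|s|\le1/2$, the function $\pi L-\log|G|$ is non-negative and superharmonic on $B(s,L)$. Its mean over the boundary circle is therefore at most three times its value at $0$, which is at most $(\pi+1)L$. So the mean of $v$ over $|z|=L$ is at most $CL$. Consequently, $v(z_0)\le CL$ for some $z_0$ with $|z_0|=L$, $\Im z_0\ge L/2$.

For $k\ge1$, put $r_k=8^kL$, $N_k=N_L(r_k)$, and $\theta_k=N_k/r_k$. Let $V_k$ be the bounded solution of the Dirichlet problem in $B(0,r_k)\setminus E$ with the data $v$ on the circle and $0$ on $E$. Then $V_k\in\PP(B(0,r_k))$, and $V_{k+1}\le V_k\le v$ in $B(0,r_k)$. By Harnack's inequality,
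\begin{equation}\label{tele}
V_k(iL)\le V_1(iL)\le CV_1(z_0)\le CL.
\end{equation}
We will bound the differences $V_k(iL)-V_{k+1}(iL)$ from below.

{\em Step 2: $V_{k+1}$ has a small slope on a large part of $E$.} Apply (\ref{bhp}) to the pair $(M,V_{k+1})$ with $\xi=0$, $l=r_k$, $y=L$. With (\ref{tele}), this gives $V_{k+1}(ir_k)\le CN_k$. On the other hand, the boundary values of $V_{k+1}$ are at least $\Phi(r_k)$ on the arc where $y\ge r_k$. Hence
\begin{equation}\label{Phik}
\Phi(r_k)\le CV_{k+1}(ir_k)\le C\theta_kr_k .
\end{equation}
Let $\mu$ be the Riesz measure of $V_{k+1}$. By Lemma \ref{basic}(a), $\mu([-2r_k,2r_k])\le C\theta_kr_k$. By the Hardy--Littlewood weak type inequality and (\ref{hom}) at $0$, there is a set $A_k\subset E\cap[-r_k,r_k]$ with $|A_k|\ge\gamma r_k/2$ such that
\[ \mu([\xi-l,\xi+l])\le C_1\theta_kl,\qquad \xi\in A_k,\ 0<l\le r_k. \]
For $\xi\in A_k$ we have $V_{k+1}(\xi)=0$. By Jensen's formula, the mean of $V_{k+1}$ over $|z-\xi|=2y$ is at most $2C_1\theta_ky$. Therefore
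\begin{equation}\label{slope}
V_{k+1}(\xi+iy)\le6C_1\theta_ky,\qquad\xi\in A_k,\ 0<y\le r_k/2 .
\end{equation}

{\em Step 3: summation.} By (\ref{Phik}), there is a constant $D\ge12C_1$ such that $4\Phi(r_k)<D\theta_kr_k$ for all $k$. Fix $k$ with $\f(D\theta_k)>0$, and put $y_k=\f(D\theta_k)/(D\theta_k)$. By (\ref{leg}), $\Phi(y_k)/y_k\ge D\theta_k$. Since $\Phi(y)/y$ is non-increasing, this forces $y_k\le r_k/4$. By (\ref{leg}) and (\ref{slope}),
\[ v-V_{k+1}\ge\tfrac12\f(D\theta_k)\quad\text{on }A_k+iy_k. \]
Apply (H) in the half-disc of radius $2r_k$ centred at $iy_k$, where $v-V_{k+1}$ is non-negative and superharmonic. Using symmetry, we obtain $v-V_{k+1}\ge c\f(D\theta_k)$ for $|z|=r_k$, $|y|\ge r_k/2$. These are the boundary values of $V_k-V_{k+1}$. Lemma \ref{comp} for the pair $(M,V_k-V_{k+1})$ now gives
\[ V_k(iL)-V_{k+1}(iL)\ge c\,\f(D\theta_k)\frac{m(L)}{m(r_k)}=cL\,\frac{\f(D\theta_k)}{N_k}. \]
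This is trivially true if $\f(D\theta_k)=0$. By (\ref{tele}), $\sum_{k\ge1}\f(D\theta_k)/N_k\le C$. For $r_k/8\le r\le r_k$, we have $N_L(r)/r\ge\theta_k$ and $N_L(r)\ge N_k/8$. Hence $I_L(\f(D\,\cdot))\le C_2$, and $I_L(\f_C)\le1$ for $C\ge\max(D,C_2)$. $\Box$

\subsection{Potentials with bounded density}
\begin{lemma}\label{key}
Let (\ref{hom}) hold. There is $c_0=c_0(\gamma)>0$ with the following property. For all $1\le L\le R$, there exists $w\in\PP(\CC)$ such that $\mu_w\le\lambda_E$, $w(iL)\le L$, and
\[
w(ir)\ge c_0N_L(r)\quad(L\le r\le R),\qquad w(z)\ge c_0N_L(R)\quad(|z|\ge6R).
\]
\end{lemma}
{\em Proof. Step 1: truncation.} Put $K^0=E\cap[-R,R]$ and $K^{j+1}=\{s\in E:\operatorname{dist}(s,K^j)\le2^{-j-1}R\}$. Let $K$ be the closure of $\bigcup_jK^j$. Then $K^0\subset K\subset E\cap[-2R,2R]$. Every $\zeta\in K$ lies within $2^{-j}R$ of a point $\zeta'\in K^j$, and $K$ contains all points of $E$ within $2^{-j-1}R$ of $\zeta'$. Choosing $j$ with $2^{1-j}R<l\le2^{2-j}R$, we get
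\begin{equation}\label{homK}
|K\cap[\zeta-l,\zeta+l]|\ge\gamma l/8,\qquad\zeta\in K,\ 0<l\le4R .
\end{equation}
In particular, $K$ is regular. Let $g(z,a)$ and $\nu_z$ be the Green function and the harmonic measure of $\overline\CC\setminus K$, with $g$ extended by zero to $K$.

{\em Step 2: a constrained equilibrium problem} (cf.\ \cite{Ra}). Let $A=\e N_L(R)$, where $\e=\e(\gamma)$ will be chosen at the end; the other constants do not depend on it. Minimize
\[ \int_K\int_K\log\frac{4R}{|s-s'|}\,\tau(s)\tau(s')\,ds\,ds'-2A\int_K\tau(s)\,ds \]
over measurable $\tau:K\to[0,1]$. A minimizer exists by weak compactness, since the kernel is square integrable. Put
\[ w(z)=A-\int_K\log\frac{4R}{|z-s|}\,\tau(s)\,ds. \]
This function is continuous, and $\mu_w=\tau\,ds\le\lambda_E$. The first variation shows that $w\ge0$ a.e.\ on $\{\tau>0\}$ and $w\le0$ a.e.\ on $\{\tau<1\}$. Hence $\mu_w\ne0$ and $w\ge0$ on $\operatorname{supp}\mu_w$. By the minimum principle, $w\ge0$ everywhere. Thus $w\in\PP(\CC)$, and
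\begin{equation}\label{sat}
\tau=1\quad\text{a.e. on }K\cap\{w>0\}.
\end{equation}
Clearly, $w\le A$ for $|z|\le2R$ and $w\ge A$ for $|z|\ge6R$. By (\ref{pois}), $w(iR)\ge A/6$. Then (\ref{bhp}) for the pair $(M,w)$ gives $w(ir)\ge c\e N_L(r)$ for $r\le R$. It remains to prove that $w(iL)\le L$ if $\e$ is small.

We have $w(z)=u(z)+\int w\,d\nu_z$, where $u$ is a multiple of $g(\cdot,\infty)$ and $0\le u\le w$. Since $u=0$ on $K^0$, estimate (\ref{bhp}) for the pair $(u,M)$ gives
\begin{equation}\label{ub}
u(ib)\le C\e N_L(b)\le C\e b,\qquad L\le b\le R .
\end{equation}
Put $\kappa(r)=w(ir)/r$. We claim that, for some $\beta=\beta(\gamma)\in(0,1]$,
\begin{equation}\label{claim}
\int w\,d\nu_{ib}\le C_3\,\kappa(b)^\beta\,w(ib),\qquad 0<b\le R .
\end{equation}
To prove it, fix $b$ and $j\ge0$, and put $r=2^jb$, $\kappa=\kappa(r)$. Let $K_0=K\cap[-b,b]$, and let $K_j=\{\zeta\in K:r/2<|\zeta|\le r\}$ for $j\ge1$. If $K_j\ne\emptyset$, then $r\le4R$.

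{\em Step 3: harmonic measure of intervals.} We show that
\begin{equation}\label{hm}
\nu_{ib}([\zeta-l,\zeta+l])\le C\,\frac{w(ib)\,w(\zeta+il)}{w(ir)^2},\qquad\zeta\in K_j,\ 0<l\le r/4 .
\end{equation}
Let $\Gamma(z,a)=g(z,a)+g(z,\bar a)$, so that $\Gamma(z,a)=\Gamma(a,z)$. Take $a=\zeta+ir/4$. By (\ref{homK}), the set $K\cap[\zeta-r,\zeta+r]$ has logarithmic capacity at least $cr$. Hence $\Gamma(z,a)\le C$ whenever $z$ is at distance at least $r/8$ from $a$ and $\bar a$. This applies to $z=ib$, and to all $z\in B(0,r/4)$ if $j\ge1$. It follows that
\[ \Gamma(ib,a)\le Cw(ib)/w(ir). \]
Indeed, for $j\le2$ we have $w(ir)\le4w(ib)$, and for $j\ge3$ we apply Lemma \ref{comp} to the pair $(\Gamma(\cdot,a),w)$ in $B(0,r/4)$.

Next, $\Gamma(\cdot,ib)\in\PP(B(\zeta,r/2))$, and its Riesz measure in this disc is $2\nu_{ib}$. By Lemma \ref{basic}(a) and (\ref{bhp}),
\[ \nu_{ib}([\zeta-l,\zeta+l])\le C\,\Gamma(\zeta+il,ib)\le C\,\Gamma(a,ib)\,w(\zeta+il)/w(a). \]
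Since $w(a)\asymp w(ir)$, this proves (\ref{hm}).

{\em Step 4: the size of $w$ on $K$.} By Harnack's inequality, there is an absolute $\Lambda\ge28$ such that $w(\zeta+ir/20)<\Lambda\kappa r/20$ for $\zeta\in[-r,r]$. So, for each $\zeta\in K_j$ with $w(\zeta)>0$, there is $l=l(\zeta)\in(0,r/20)$ with
\[ w(\zeta+il)=\Lambda\kappa l. \]
By Lemma \ref{basic}(a) and (\ref{sat}), both $\sup_{B(\zeta,l)}w$ and the length of $K\cap\{w>0\}\cap[\zeta-l,\zeta+l]$ are at most $C\kappa l$. By (\ref{homK}), whenever $C'\kappa l\le l'\le l$, the function $w$ vanishes on a subset of $[\zeta-l',\zeta+l']$ of length $\gamma l'/16$. Apply Lemma \ref{basic}(b) with $l'=l/2,l/4,\dots$ as long as $l'\ge C'\kappa l$. This gives
\begin{equation}\label{gain}
w(\zeta)\le C\kappa^{1+\beta}\,l(\zeta).
\end{equation}
If there is no such $l'$, then $\kappa\ge c$, and (\ref{gain}) follows from $w(\zeta)\le C\kappa l$.

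{\em Step 5: covering.} By the Vitali lemma, we can select points $\zeta_n$, with $l_n=l(\zeta_n)$, such that the intervals $[\zeta_n-l_n,\zeta_n+l_n]$ are disjoint, and every $\zeta\in K_j\cap\{w>0\}$ satisfies $|\zeta-\zeta_n|\le3l_n$ and $l(\zeta)\le2l_n$ for some $n$.

On the disjoint discs $B(\zeta_n+il_n,l_n/2)\subset B(0,2r)$, Harnack's inequality gives $w\ge\Lambda\kappa l_n/3>6\kappa y$. Let $P$ be the Poisson integral of the restriction of $w$ to $[-4r,4r]$. For $|z|\le2r$ and $|s|>4r$, we have $s^2+r^2\le5|z-s|^2$. Hence (\ref{pois}) gives $w-P\le5\kappa y$ on our discs, and so $P>\kappa y$ there. By Lemma \ref{area} and (\ref{pois}),
\[
\sum_nl_n^2\le\frac C\kappa\int_{-4r}^{4r}w(s)\,ds\le\frac{Cr^2}\kappa\,\big(\kappa(r)-\kappa(2r)\big).
\]
Also, $w(\zeta_n+3il_n)\le3\Lambda\kappa l_n$. Combining these estimates with (\ref{hm}) and (\ref{gain}), we get
\[
\int_{K_j}w\,d\nu_{ib}\le C\sum_n\kappa^{1+\beta}l_n\,\frac{w(ib)\,\kappa l_n}{\kappa^2r^2}
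\le Cw(ib)\,\kappa^{\beta-1}\big(\kappa(r)-\kappa(2r)\big)
\le Cw(ib)\int_{\kappa(2r)}^{\kappa(r)}t^{\beta-1}dt .
\]
Summation over $j\ge0$ proves (\ref{claim}).

{\em Step 6: conclusion.} Choose $\e_1\in(0,1]$ with $C_3\e_1^\beta\le1/2$. If $\kappa(b)=\e_1$ for some $b\in[L,R]$, then (\ref{claim}) gives $w(ib)\le2u(ib)$, and (\ref{ub}) gives $\e_1\le2C\e$. Fix $\e<\e_1$ so small that this is impossible. The function $\kappa$ is continuous, and $\kappa(R)\le A/R\le\e<\e_1$. Hence $\kappa(L)<\e_1\le1$. $\Box$

\subsection{Proof of the right inequality in Theorem \ref{T1}}
\begin{lemma}\label{sig}
Let $W$ be subharmonic in $\CC$, with $\mu_W\le\lambda_E$ and $W(z)\ge2\Phi(|y|)+5\log(2+|z|)$. Then $\EE(\TT,\f)\ge ce^{-W(0)}$ with an absolute $c>0$.
\end{lemma}
{\em Proof.} The function $k(z)=\log|z|-\int_{-1/2}^{1/2}\log|z-s|\,ds$ is bounded above and is $O(|z|^{-2})$ at infinity. Put
\[ u(z)=\pi|y|-W(z)+\sum_{s\in\ZZ\setminus\TT}k(z-s). \]
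Then $u$ is subharmonic, with the Riesz measure $\lambda_E-\mu_W+\sum_{s\notin\TT}\delta_s$. Moreover, $u\le\pi|y|-W+C$ and $u(0)\ge-W(0)-C$. In $B(0,1/2)$ this measure does not exceed length on $\RR$. Hence $|u-\Re q|\le C$ there for some analytic $q$.

We use H\"ormander's theorem \cite[Theorem 4.4.2]{Ho}: if $\psi$ is subharmonic in $\CC$ and $\iint|g|^2e^{-\psi}<\infty$, then $\bar\partial U=g$ has a solution with
\[ \iint|U|^2e^{-\psi}(1+|z|^2)^{-2}\le C\iint|g|^2e^{-\psi}, \]
where $C$ is absolute. Take $\psi=2u+2\log|z|$ and $g=e^q\bar\partial\chi$, where $\chi$ is a fixed smooth function supported in $B(0,1/2)$ and equal to one near $0$. The weight forces $U(0)=0$. So $G=\chi e^q-U$ is entire, and
\[ |G(0)|\ge ce^{-W(0)},\qquad\iint|G|^2e^{-2u}(1+|z|^2)^{-3}\le C. \]
The unit atoms of $\mu_u$ force $G=0$ on $\ZZ\setminus\TT$. Since $\Phi$ is Lipschitz with constant $\pi$, the mean value inequality on unit discs gives
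\[ |G(z)|\le C(1+|z|)^{-2}e^{\pi|y|-2\Phi(|y|)}. \]
Let $\widehat G(\omega)=\int_\RR G(s)e^{-i\omega s}ds$. Shifting the line of integration, we get $|\widehat G(\omega)|\le Ce^{(\pi-|\omega|)y-2\Phi(y)}$ for all $y\ge0$. Hence $\widehat G=0$ outside $[-\pi,\pi]$, and the sequence $x(t)=G(t)$ has $X(e^{i\omega})=\widehat G(\omega)$. Take $y=\f(\theta)/\theta$ with $\theta=\pi-|\omega|$. By (\ref{leg}), $|X(e^{i\omega})|\le Ce^{-\f(\pi-|\omega|)}$. Thus $x/C\in\X_\f$, and Proposition \ref{dual} applies. $\Box$

\medskip
Now assume that $I_L(\f_a)\le1$, where $a=a(\gamma)$ is a small constant chosen below. We have to prove that $\log(1/\EE)\le CL$. Since $I_L$ is non-increasing in $L$, we may assume that $L\ge L_0$ for a large constant $L_0$.

For $k\ge0$, put $r_k=2^kL$ and $N_k=N_L(r_k)$. Let $w_k$ be given by Lemma \ref{key} with $R=r_k$. We have $w_k(ir)\le r$ for $r\ge L$, so these functions are locally uniformly bounded by Lemma \ref{basic}(a). They are locally equicontinuous, since $\mu_{w_k}\le\lambda_E$. A subsequence converges to some $w_\infty\in\PP(\CC)$ with $\mu_{w_\infty}\le\lambda_E$, $w_\infty(iL)\le L$, and $w_\infty(ir_k)\ge c_0N_k$ for all $k$. By (\ref{pois}), there is $c_1>0$ such that
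\[ w_\infty(z)\ge4c_1|y|N_k/r_k,\qquad|z|\le12r_k. \]
Put
\[
A_k=2\f(c_1N_k/r_k)+5\log(2+12r_k),\qquad
W=A_0+\frac12w_\infty+\sum_{k\ge0}\frac{A_k}{c_0N_k}\,w_k .
\]
For $r_k\le r\le2r_k$, we have $N_L(r)/r\le N_k/r_k$ and $N_L(r)\le2N_k$. So, if $a\le c_1$,
\[ \sum_k\f(c_1N_k/r_k)/N_k\le Ca\,I_L(\f_a)\le Ca. \]
Lemma \ref{basic} applied to $M$ at $0$ gives $N_k\ge c(1+c)^kL$. Hence $\sum_kN_k^{-1}\log(2+12r_k)\le CL^{-1}\log(2+L)$. We now fix $a$ and $L_0$ such that $\sum_kA_k/(c_0N_k)\le1/2$.

Then $W\in\PP(\CC)$, $\mu_W\le\lambda_E$, and $A_0\le c_0L/2$. By Lemma \ref{basic}(a), $W(0)\le CL$. If $6r_k\le|z|\le12r_k$, or if $k=0$ and $|z|\le6r_0$, then
\[ W(z)\ge2c_1|y|N_k/r_k+A_k\ge2\Phi(|y|)+5\log(2+|z|). \]
Lemma \ref{sig} gives $\log(1/\EE)\le CL$. This completes the proof of Theorem \ref{T1}. $\Box$

\subsection{Proofs of Theorems \ref{T2} and \ref{T3}}
{\em Proof of Theorem \ref{T2}.} Put $\vartheta(r)=m(r)/r$. Then
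\[
I_L(\f_a)=\frac{\vartheta(L)}a\int_L^\infty\f\Big(\frac{a\,\vartheta(r)}{\vartheta(L)}\Big)\frac{dr}{r\,m(r)} .
\]
If (\ref{test}) holds, this is infinite for all $a$ and $L$, so $\EE(\TT,\f)=0$. For fixed $t$, we have $M(t+ir)\asymp m(r)$ for $r\ge1$, so (\ref{test}) holds for $\TT-t$ too. Positive lower density implies (\ref{hom}) at each $\xi=t\in\TT$, with $\gamma$ depending on $t$. This proves sufficiency.

Suppose that the integral in (\ref{test}) converges for some $b$, and fix $a>0$. If $\vartheta(\infty)=0$, then $a/\vartheta(L)\ge b$ for large $L$, so $I_L(\f_a)\to0$ as $L\to\infty$. If $\vartheta(\infty)>0$, then $I_L(\f_a)=O(1/L)$. In both cases $S(\f_a)<\infty$. By Theorem \ref{T1}, $\EE(\TT,\f)>0$. $\Box$

\medskip
{\em Proof of Theorem \ref{T3}.} Substitute $\theta=(L/r)^{1-\alpha}$. Then $N_L(r)/r\asymp\theta$ and $N_L(r)\asymp L\theta^{-\rho}$. For fixed $a$, it follows that $L\,I_L(\f_a)$ lies between constant multiples of two integrals of the form
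\[ \int_0^1\f(b\theta)\theta^{\rho-1}d\theta=b^{-\rho}\int_0^b\f(\theta)\theta^{\rho-1}d\theta, \]
with constants $b>0$ independent of $L$ and $\f$. Since $\f$ is non-increasing and vanishes beyond $\pi$, both are comparable to $J=\int_0^\pi\f(\theta)\theta^{\rho-1}d\theta$. Hence $S(\f_a)\asymp1+J$, and (\ref{power}) follows. The same argument applies to $\TT-t$, $t\in\TT$. $\Box$

\section{On robustness with respect to truncation and noise}
Assume that only the values $x(s)+\eta(s)$ with $s\notin\TT$, $|s|\le n$, are observed, where $x\in\X_\f$ and $\|\eta\|_{\ell_2}\le\sigma<1$. The worst case error of a kernel $h$ is $\|1-H\|_f+\sigma\|h\|_{\ell_2}$. Let $\EE_{n,\sigma}$ be its minimum over kernels supported in $[-n,n]$. The kernel $h_{n,\sigma}$ attains it within the factor $\sqrt2$.

Since $h(0)=0$, we have $\|1-H\|^2_{f+\sigma^2}=\|1-H\|_f^2+\sigma^2\|h\|^2_{\ell_2}+\sigma^2$. Therefore, with absolute constants,
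\begin{equation}\label{noise}
\EE_{n,\sigma}+\sigma\asymp\EE(\TT_n,\psi),\qquad \TT_n=\TT\cup\{t:|t|>n\},\quad\psi=\min(\f,A),\quad A=\log\frac1\sigma .
\end{equation}
If $\TT$ is homogeneous with constant $\gamma\le1$, then so is $\TT_n$. Thus Theorem \ref{T1} estimates $\EE_{n,\sigma}+\sigma$ from both sides, uniformly in $n$ and $\sigma$. For power rates, the result is the following.

\begin{theorem}\label{T4}
Let $\TT$ and $\rho$ be as in Theorem \ref{T3}, and let $\f(\theta)=\theta^{-p}$ on $(0,\pi)$, where $p\ge\rho$. For all sufficiently large $n$ and sufficiently small $\sigma\ge0$,
\[
\log\frac1{\EE_{n,\sigma}}\asymp
\begin{cases}
\min\big\{n^{(p-\rho)/(p+1)},\ (\log\frac1\sigma)^{(p-\rho)/p}\big\},&p>\rho,\\[1mm]
\min\big\{\log n,\ \log\log\frac1\sigma\big\},&p=\rho .
\end{cases}
\]
The constants depend only on $\TT$ and $p$.
\end{theorem}
{\em Proof.} Let $M_n$ be the Martin function for $\TT_n$, normalized by $M_n(in)=m(n)$. Applying (\ref{bhp}) to $M$ and $M_n$ in both orders, we get $M_n(ir)\asymp m(r)$ for $r\le n$. For $r\ge n$, we have $M_n(ir)\asymp r\,m(n)/n$. Here the upper bound follows from (\ref{pois}), and the lower bound follows from (\ref{bhp}) for the pair $(M_n,|\Im\sqrt{z^2-(n+1/2)^2}|)$.

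Put $\delta=\max\{(L/n)^{1/(1+\rho)},A^{-1/p}\}$. Make the substitution from the proof of Theorem \ref{T3} for $r\le n$, and integrate directly for $r\ge n$. For fixed $a$ and sufficiently small $\delta$, we obtain for the set $\TT_n$
\[
L\,I_L(\psi_a)\asymp\int_0^1\max(\theta,\delta)^{-p}\theta^{\rho-1}d\theta\asymp
\begin{cases}\delta^{\rho-p},&p>\rho,\\ \log(1/\delta),&p=\rho.\end{cases}
\]
Let $L_*$ be the minimum in the statement. It is large, and it is small compared with both $n$ and $A$. So the last formula applies to $L=tL_*$ for fixed $t>0$. It gives $I_L(\psi_a)\ge c/t$ for $t\le1$, and $I_L(\psi_a)\le C/t$ for $t\ge1$. Hence $S(\psi_a)\asymp L_*$, and $\log(1/\EE(\TT_n,\psi))\asymp L_*$ by Theorem \ref{T1}. Finally, $\sigma=e^{-A}$ is negligible compared with $e^{-CL_*}$, so it can be dropped from (\ref{noise}). $\Box$

\medskip
For a half-line and $\sigma=0$, this agrees with \cite[Corollary 15]{BKS}.

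\section{Examples}\label{secEx}
\begin{example}[Self-similar bursts]
Let $q>1$, and let $J\subset\RR\setminus\{0\}$ be a non-empty finite union of non-degenerate compact intervals. Assume that $F=\{0\}\cup\bigcup_{k\in\ZZ}q^kJ\ne\RR$. Then $\TT=F\cap\ZZ$ satisfies the assumptions of Theorem \ref{T3}. Every $\rho\in(0,\infty)$ occurs for some such set.
\end{example}
{\em Proof.} Every point $\xi\neq0$ of $F$ lies in an interval of $F$ of length at least $c|\xi|$, and $|F\cap[-l,l]|\ge cl$. The same holds for $E$. So both sets are homogeneous. Each lies within a bounded distance of the other.

By uniqueness, the Martin function of $F$ satisfies $M_F(qz)=q^\alpha M_F(z)$ for some $\alpha$. Here $\alpha>0$ by Lemma \ref{basic}(b), and $\alpha<1$ because $M_F(ir)/r$ is strictly decreasing by (\ref{pois}). We have to show that $m(r)\asymp M_F(ir)$ for $r\ge1$.

Let $(E_1,E_2)$ be $(E,F)$ or $(F,E)$, with the Martin functions $M_1,M_2$. Put $Q_k=M_2(i2^k)/M_1(i2^k)$. Iterating Lemma \ref{basic}(b) about the nearest point of $E_2$, we get $M_2\le C2^{-k\beta}M_2(i2^k)$ on $E_1\cap[-2^{k+1},2^{k+1}]$ for $k\ge0$, with some $\beta>0$.

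Let $0\le j<k\le n$. In $B(0,2^n)\setminus E_1$, the part of the boundary with $|z|\ge2^k$ has harmonic measure at most $CM_1(i2^j)/M_1(i2^k)$ at $i2^j$, by Lemma \ref{comp}. Since $M_2$ is subharmonic, it follows that
\[ Q_j\le CQ_n+C\sum_{k=j}^n2^{-k\beta}Q_k. \]
Fix $j_0$ with $C\sum_{k\ge j_0}2^{-k\beta}\le1/2$. Then $\max_{j_0\le j\le n}Q_j\le2CQ_n$, so $\inf_{n\ge0} Q_n>0$. Using both orders of $E$ and $F$, we get $m(r)\asymp r^\alpha$.

For the last assertion, take $q=2$ and $J=[-b,-1]\cup[1,b]$. Let $p_k(b)$ be the probability that a Brownian motion started at $i$ reaches $|z|=2^k$ before $F$. It is continuous in $b\in[1,2]$, since the path almost surely avoids $0$ and the end points of the intervals, and $p_k(1)=1$. For $b\in(1,2]$, we have $p_k(b)\asymp2^{-k\alpha(b)}$ with absolute constants. Hence $\alpha(b)$ is the uniform limit of the continuous functions $-k^{-1}\log_2p_k(b)$. So it is continuous, with $\alpha(1+)=0$ and $\alpha(2)=1$. $\Box$

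\begin{example}[Observations of density zero]
Let $a>0$, and let $k_0=k_0(a)$ be sufficiently large. Assume that $x(t)$ is observed only for
\[ 2^k\le t<2^k\big(1+a/\sqrt k\big),\qquad k\ge k_0. \]
Then, for any rate $\f$, the class $\X_\f$ is recoverable on the set of all remaining integers if and only if
\[ \limsup_{\theta\to0}\ \theta^{8/a^2}\log(1+\f(\theta))=\infty. \]
\end{example}
{\em Proof.} The set $E$ is homogeneous. Its gaps are intervals $(a_k,b_k)$ with $a_k=2^k-1/2$ and $b_k-a_k=a2^kk^{-1/2}+O(1)$. Keep only the gaps with $k\le n$. The Martin function of the resulting set is given in the upper half-plane by the Schwarz--Christoffel integral
\[
M_n(z)=\Im\int_0^z\Pi(\zeta)\,d\zeta,\qquad\Pi(z)=\prod_{k=k_0}^n\frac{z-c_k}{\sqrt{(z-a_k)(z-b_k)}},
\]
where each factor tends to $1$ at infinity, and the points $c_k\in(a_k,b_k)$ satisfy $\int_{a_k}^{b_k}\Pi=0$. By (\ref{bhp}), $m(r)/m(1)\asymp M_n(ir)/M_n(i)$ for $1\le r\le2^n$.

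On the $k$th gap, the $j$th factor, $j\ne k$, has logarithmic derivative $O(2^jj^{-1/2}4^{-\max(j,k)})$. Hence the product of all these factors varies over the gap by a factor $1+O(1/k)$. The condition on $c_k$ then gives $c_k=(a_k+b_k)/2+O(2^kk^{-3/2})$. Therefore the logarithm of the $k$th factor at $z=ir$ equals
\[ \frac{a^2}{8k}\,\frac{4^k}{(ir-2^k)^2}+O(k^{-3/2}). \]
Summing over $k$, we obtain, uniformly in $n$ and $r\ge0$,
\[ \log\Pi(ir)=\frac{a^2}8\sum_{k_0\le k\le n,\ 2^k>r}\frac1k+O(k_0^{-1/2}). \]
For large $k_0$, it follows that $\frac d{dr}M_n(ir)=\Re\Pi(ir)\asymp\Pi(0)(\log(2+r))^{-a^2/8}$ for $r\le2^n$. Thus
\[ m(r)\asymp r(\log r)^{-a^2/8},\qquad r\ge2. \]
Put $s=\log r$. By Theorem \ref{T2}, recovery fails exactly when $\int^\infty\f(bs^{-a^2/8})s^{a^2/8}e^{-s}ds<\infty$ for some $b$. If this integral converges, then $\f(bs^{-a^2/8})=O(e^s)$ by monotonicity, so $\log(1+\f(\theta))=O(\theta^{-8/a^2})$. Conversely, this bound makes the integral converge for large $b$. $\Box$

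\end{document}
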